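# The Price of Minimum Separation: Sharp Bounds for SGD with $b$-Min-Sep Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much $b$-min-sep subsampling, a Markovian minibatch scheme used for privacy amplification, can slow down SGD on interpolating least squares. Kar et al. proved $1/k$ rates for this scheme, with constants that grow with its mixing time. Let $N$ be the number of datapoints, let $m$ and $s^2$ be the mean and variance of the time between two uses of a datapoint, and put $\tau=m^3/s^2$. Poisson subsampling reduces the error tenfold in $\mathcal O(\kappa)$ iterations, where $\kappa$ is the condition number. We show that $b$-min-sep subsampling needs $\Omega(\kappa+\min\{\kappa m,\tau\})$ iterations in the worst case, for all stepsizes in $[0,2/L]$, including adaptive ones. Two upper bounds, both geometric and uniform in time, show that this is sharp. First, the worst-case slowdown is $\Theta(1+\min\{m,\tau/N\})$. Second, for mean batch size at least $\sqrt N$, the lower bound is attained within a factor $\mathcal O(\log N)$ at every condition number. In that regime the mixing time enters additively.

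## 1. Introduction

We study minibatch stochastic gradient descent (SGD) for the squared loss
$$\mathcal L(w)=\frac1N\sum_{i=1}^N\ell_i(w),\qquad \ell_i(w)=\tfrac12(\phi_i(w)-y_i)^2 .$$
Write $\mathcal L_B$ for the average of the $\ell_i$ over a set $B$, with $\mathcal L_\emptyset=0$. For minibatches $B_k$ and stepsizes $\alpha_k$, the iteration is
$$w_{k+1}=w_k-\alpha_k\nabla\mathcal L_{B_k}(w_k),\qquad k=0,1,\ldots\tag{1.1}$$
If the tangent kernel of the model is bounded below by $\mu$, then $\mathcal L$ satisfies the Polyak–Łojasiewicz (PŁ) condition with constant $\mu/N$ [17].

Private training with correlated noise restricts how soon a datapoint may be reused. The $b$-min-sep scheme of Dong and Ganesh [2] bars a datapoint for $b-1$ iterations after each use, and otherwise selects it with probability $\rho$. The minibatches are then driven by a Markov chain. Kar, Chandak, Singh, Moulines, Bhatnagar and Bambos [1, Section 5.2] applied their theory of Markovian SGD to this chain. They obtained $\mathcal O(t_{\rm mix}N^2/(\mu^2k))$ in expectation, and a high-probability bound quadratic in the mixing time $t_{\rm mix}$.

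It is not evident that the mixing time should matter here. This chain mixes slowly because it is almost periodic, and it uses the data more evenly than independent sampling does. The number of uses of a datapoint in $k$ steps has variance asymptotic to $k/\tau$, and [2] identifies this small variance as the source of the scheme's privacy advantage at low noise.

We show that the same quantity $\tau$ is an obstruction to optimization, and we determine its worst-case cost.

### 1.1. Our Contributions

Let each $\ell_i$ be $L$-smooth, and put $\kappa=NL/\mu$.

- **A lower bound for all stepsizes in $[0,2/L]$.** On a linear model satisfying the assumptions of [1, Section 5.2], SGD needs $\Omega(\kappa+\min\{\kappa m,\tau\})$ iterations (Theorem 3.1). Since $t_{\rm mix}=\mathcal O(\tau\log N)$, the mixing time is a real barrier whenever $\tau\le\kappa m$. A version holds for labels independent of the sampler.
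- **The worst-case slowdown, up to constants.** For convex or slightly nonconvex losses, SGD converges geometrically on the time scale $\kappa(1+\min\{m,\tau/N\})$ (Theorem 3.2). The factor multiplying $\kappa$ is optimal. Minimum separation therefore costs only a constant factor if and only if $\min\{m,\tau/N\}=\mathcal O(1)$. For $\rho=1/2$, this means $b=\mathcal O(N^{1/3})$.
- **Additive dependence on the mixing time.** For linear models and mean batch size at least $\sqrt N$, the time scale $\kappa+t_{\rm mix}$ is achievable (Theorem 3.3). The lower bound is then tight up to $\log N$ for every $\kappa$.

### 1.2. Related Works

Sarkar, Chakrabartty and Aggarwal [3] reduced the high-probability dependence in [1] to $\widetilde{\mathcal O}(t_{\rm mix})$. They also proved a lower bound $\Omega(\sigma^2t_{\rm mix}/k)$, using noise of size $\sigma$ driven by a persistent two-state chain. That bound is vacuous here, because all sample gradients vanish at a solution. Bresler et al. [4] and Even [5] prove other lower bounds for chains designed for the purpose. In particular, [4] shows that noiseless regression can require $\kappa\,t_{\rm mix}$ steps. In our problem the chain is prescribed, and the answer is smaller than this product.

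Our hard instance is essentially the matrix used by Sun and Ye [6] to separate cyclic from randomized coordinate descent. The slowdown at the periodic endpoint $\rho=1$ is their phenomenon. Lee and Wright [7] showed that a fresh permutation in every epoch repairs that example. See [8, 9] for other results on fixed orders. These works do not treat an order that drifts gradually. To our knowledge, the barrier $\tau$, the threshold $\tau\asymp N$, and the upper bounds attaining them are new.

The proofs borrow several ideas.

- The lower bound uses an approximate complex eigenfunction, in the spirit of Wilson [10].
- The use of local limit estimates for nearly periodic chains follows Wilmer [11].
- Theorem 3.2 uses leave-one-out stability [12, 13]. Stability was applied to sampling without replacement in [14].
- Theorem 3.3 uses a Poisson equation [15], as does [1], but solves it separately for each datapoint.

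### 1.3. Outline and Notation

Section 2 describes the model and the sampler. Section 3 states the results, Section 4 explains the main steps, and Section 5 gives two consequences. The appendices contain the complete proofs.

The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. In our own bounds, $\mathcal O$, $\Omega$ and $\Theta$ hide only absolute constants.

## 2. Problem Formulation

Let $N\ge2$. The first assumption is the setting of [1, Section 5.2].

**Assumption 2.1.** Each $\phi_i$ is continuously differentiable and each $\ell_i$ is $L$-smooth. For every $w$, the matrix $(\langle\nabla\phi_i(w),\nabla\phi_l(w)\rangle)_{i,l\le N}$ has smallest eigenvalue at least $\mu>0$.

This gives $\|\nabla\mathcal L\|^2\ge(2\mu/N)\mathcal L$. Along gradient flow, $\mathcal L\to0$ and $-\frac{d}{dt}\sqrt{\mathcal L}\ge\sqrt{\mu/(2N)}\,\|\dot w\|$. Hence the set $\{\mathcal L=0\}$ is nonempty, and the distance $d(w)$ to it satisfies (see also [16])
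$$\frac{\mu}{2N}d(w)^2\le\mathcal L(w)\le\frac L2d(w)^2.\tag{2.1}$$
We write $d_k=d(w_k)$. Smoothness and nonnegativity give
$$\|\nabla\mathcal L_B\|^2\le2L\mathcal L_B,\qquad \ell_i(w)\le2\ell_i(w')+L\|w-w'\|^2.\tag{2.2}$$
The first inequality, for a singleton with nonzero residual, shows that $\mu\le L$. Thus $\kappa\ge N$.

The next assumption is used only for upper bounds.

**Assumption 2.2.** Each $\ell_i+\frac\eta2\|\cdot\|^2$ is convex, where $\eta\ge0$.

Linear models $\phi_i(w)=\langle a_i,w\rangle$ satisfy it with $\eta=0$. Expanding the squared distance to the solution nearest to $w_k$, and using (2.2), gives
$$d_{k+1}^2\le(1+\alpha_k\eta)d_k^2-\alpha_k\mathcal L_{B_k}(w_k)\qquad\text{if }\alpha_k\le1/(2L).\tag{2.3}$$

**The sampler.** Fix an integer $b\ge2$ and $\rho\in(0,1]$. The datapoints have independently evolving states $\zeta_k(i)\in\{0,\ldots,b-1\}$. A positive state decreases by one. State $0$ moves to $b-1$ with probability $\rho$, and otherwise stays at $0$. The minibatch is $B_k=\{i:\zeta_k(i)=b-1\}$, and $n_k=|B_k|$.

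The gaps between uses of a datapoint are independent copies of $G=b-1+\mathrm{Geom}(\rho)$, where the geometric variable takes values in $\{1,2,\ldots\}$. Define
$$m=\mathbb EG=b-1+\frac1\rho,\qquad s^2=\operatorname{Var}G=\frac{1-\rho}{\rho^2},\qquad \nu=\frac{m^2}{s^2}\ge1,\qquad \tau=m\nu .$$
For $\rho=1$ we set $\nu=\tau=\infty$. An epoch lasts about $m$ steps, and a datapoint needs about $\nu$ epochs to forget its position within an epoch.

The stationary law is a product. Each factor gives mass $1/(\rho m)$ to state $0$ and $1/m$ to every other state. We assume that the mean batch size $n=N/m$ is at least one, so that
$$m\le N\le\kappa .$$
Let $t_{\rm mix}$ be the least integer such that, from every initial state and for every $k$, the total variation distance to stationarity is at most $2^{-\lfloor k/t_{\rm mix}\rfloor}$. This distance is normalized to lie in $[0,1]$.

**Lemma 2.3.** There are absolute constants $c_0,C_0>0$ such that the following hold for $\rho<1$, every initial state, and every $i$.

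(a) $\mathbb P(i\in B_k)\ge c_0/m$ for all $k\ge C_0b\nu$.

(b) $\sum_{k\in I}\mathbb P(i\in B_k)\le3|I|/m$ for every interval $I$ of positive integers whose size is a multiple of $b$.

(c) $t_{\rm mix}\le C\tau\log N$.

**Stepsizes.** Let $\mathcal F_k$ be generated by $\zeta_0,\ldots,\zeta_k$ and an independent random seed. A rule is *admissible* if $\alpha_k\in[0,2/L]$ is $\mathcal F_k$-measurable. It may use the problem data, the iterates and the current minibatch. The stepsizes $a/(k+K_0)$ of [1], with $K_0$ as large as required there, are admissible.

**The benchmark.** Poisson subsampling selects every datapoint independently at every step, with probability $1/m$. Then $\mathbb E\mathcal L_{B_k}(w)\ge(1-e^{-1})\mathcal L(w)$. For $\eta=0$ and $\alpha_k=1/(2L)$, (2.1) and (2.3) give
$$\mathbb Ed_k^2\le e^{-k/(7\kappa)}d_0^2.\tag{2.4}$$

## 3. Results

For $L\ge2\mu$, consider the following model on $\mathbb R^{N+1}$:
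$$\phi_i(w)=\sqrt{L/2}\;w(0)+\sqrt\mu\;w(i),\qquad y_i\in\{-1,1\},\qquad w_0=0.\tag{3.1}$$
Its tangent kernel is $\frac L2\mathbf 1\mathbf 1^\top+\mu I$, and it satisfies Assumption 2.1. Initially, $\mu d_0^2/N\le2\mathcal L(w_0)=1$.

**Theorem 3.1.** Consider (3.1), with the sampler started from its stationary law.

(a) There are labels, depending only on $\zeta_0$ and the parameters, such that every admissible rule satisfies
$$2\,\mathbb E\mathcal L(w_k)\ge\frac\mu N\mathbb Ed_k^2\ge\frac19\qquad\text{for all }k\le10^{-6}\big(\kappa+\min\{\kappa m,\tau\}\big).$$

(b) Let the labels be independent uniform signs, independent of the sampler and the seed. Every admissible rule that does not use the labels satisfies
$$2\,\mathbb E\mathcal L(w_k)\ge\frac\mu N\mathbb Ed_k^2\ge\frac1{12N}\left\lfloor\frac1{100}\min\Big\{\frac{\kappa m}k,\sqrt{\frac\tau k}\Big\}\right\rfloor\qquad\text{for all }k\ge\kappa .$$

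Part (a) limits every guarantee that holds for all initial states of the sampler, as those of [1] do. Part (b) shows that the barrier persists without any alignment between the labels and the sampler. For $k\ge\kappa$, the error stays at least $1/(12N)$ until time $10^{-4}\min\{\kappa m,\tau\}$. By (2.4), Poisson subsampling brings $\mu\,\mathbb Ed_k^2/N$ below that level in $\mathcal O(\kappa\log N)$ steps.

**An upper bound for every batch size.** Put $\Pi=1+\min\{m,\tau/N\}$, and choose
$$\alpha_k=\begin{cases}\dfrac1{2L}\min\Big\{1,\dfrac N\tau\Big\}\min\Big\{1,\dfrac{n_k}n\Big\},&\tau\le Nm,\\[2ex] \dfrac{n_k}{2LN},&\tau>Nm.\end{cases}\tag{3.2}$$
This rule depends on time only through the current batch size.

**Theorem 3.2.** There are absolute constants $c,C$ with the following property. Let Assumptions 2.1 and 2.2 hold with $\eta\le c\mu/N$, use (3.2), and set $T=\kappa\Pi$. Then, for every $w_0$ and $\zeta_0$,
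$$\mathbb Ed_k^2\le Ce^{-ck/T}d_0^2\qquad\text{for all }k\ge0.\tag{3.3}$$
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal L(w_k)\le\frac{C\kappa}\delta e^{-ck/T}\mathcal L(w_0)\qquad\text{for all }k\ge0.\tag{3.4}$$

The analysis in [1] needs an offset $K_0$ of order at least $\kappa t_{\rm mix}$. In Theorem 3.2 the mixing scale is divided by the number of datapoints.

**An additive upper bound.** For linear models, it can be better to take large steps and pause occasionally while the sampler mixes. The paused iterations are counted.

**Theorem 3.3.** Let a linear model satisfy Assumption 2.1, and let $\rho<1$. Put
$$\alpha=\frac1L\min\Big\{1,\frac{\sqrt N}{8m}\Big\},\qquad W=\Big\lceil\frac{2N}{\alpha\mu}\Big\rceil .$$
Alternate $6t_{\rm mix}$ iterations of stepsize $0$ with $W$ iterations of stepsize $\alpha$. Then (3.3) and (3.4) hold for every $w_0$ and $\zeta_0$, with
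$$T=t_{\rm mix}+\kappa\big(1+m/\sqrt N\big).$$

**Optimality.** Let $T^\star$ be the least $k$ with the following property. For every linear problem satisfying Assumption 2.1, every $w_0$ and every $\zeta_0$, some admissible rule achieves $\mathbb Ed_k^2\le d_0^2/10$.

**Corollary 3.4.**

(a) For all $N,b,\rho$ with $m\le N$,
$$\sup_{L\ge2\mu}\frac{T^\star}\kappa=\Theta\Big(1+\min\Big\{m,\frac\tau N\Big\}\Big).$$

(b) If $n\ge\sqrt N$, then for all $L\ge2\mu$,
$$c\big(\kappa+\min\{\kappa m,\tau\}\big)\le T^\star\le C\big(\kappa+\min\{\kappa m,t_{\rm mix}\}\big).$$
The two sides differ by a factor $\mathcal O(\log N)$.

*Proof.* Apply the definition of $T^\star$ to each $\zeta_0$, with the labels of Theorem 3.1(a), and average over the stationary law. This gives $\mu\,\mathbb Ed_{T^\star}^2/N\le1/10$. Hence $T^\star>10^{-6}(\kappa+\min\{\kappa m,\tau\})$.

Taking $L=2\mu$ proves the lower bound in (a), and Theorem 3.2 proves the upper bound. For (b), note that $m\le\sqrt N$, use the better of Theorems 3.2 and 3.3, and apply Lemma 2.3(c). ∎

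The same proof gives (a) for the larger class of models in Theorem 3.2.

## 4. Proof Outline

**The lower bound.** In the model (3.1), set
$$h_k=\sqrt{L/2}\,w_k(0),\qquad r_k(i)=y_i-\sqrt\mu\,w_k(i).$$
The $i$th residual is $h_k-r_k(i)$. Starting from $r_0=y$ and $h_0=0$, a nonempty minibatch acts by
$$r_{k+1}(i)=r_k(i)+\frac{\alpha_k\mu}{n_k}\big(h_k-r_k(i)\big)\quad(i\in B_k),\qquad h_{k+1}=h_k+\frac{\alpha_kL}{2n_k}\sum_{i\in B_k}\big(r_k(i)-h_k\big).\tag{4.1}$$
The other coordinates do not move. Two properties hold for every admissible stepsize:

1. Each update is a convex combination, so $|h_k|\le1$ and $|r_k(i)|\le1$.
2. Step $k$ preserves $\epsilon h+\sum_{i\in B_k}r(i)$, where $\epsilon=2\mu/L=2N/\kappa\le1$.

Thus $h$ acts as a small carrier that moves mass between $N$ reservoirs, and convergence requires their levels to equalize. Suppose that the high reservoirs are visited in one half of an epoch and the low ones in the other half. The carrier then moves only $\mathcal O(\epsilon)$ mass between the halves per epoch. Equalization must wait either for about $N/\epsilon$ epochs or for the visiting order to change.

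To make this precise, let $T_k(i)$ be the first time at or after $k$ at which $i$ is selected. Define
$$\chi_j(t)=\exp\big(2\pi\sqrt{-1}\,jt/m\big),\qquad v_k^j(i)=\mathbb E[\chi_j(T_k(i))\mid\mathcal F_k].$$
All members of $B_k$ have the same weight $v_k^j(i)=\chi_j(k)$. This makes the stepsize cancel from the argument. Let $\bar r_k$ be the mean of the coordinates of $r_k$, and put $\tilde r_k=r_k-\bar r_k\mathbf 1$.

**Lemma 4.1.** Let the sampler be stationary. Run (4.1) with admissible stepsizes, from $h_0=0$ and an $\mathcal F_0$-measurable $y\in\mathbb C^N$ with all $|y_i|\le1$. For every integer $1\le j\le m/2$,
$$\frac1N\Big|\mathbb E\sum_iv_k^j(i)\tilde r_k(i)-\mathbb E\sum_iv_0^j(i)y_i\Big|\le\frac{13jk}{\kappa m}+\frac{20j^2k}\tau+\frac{5j}\nu+\frac2{\sqrt N}.$$

Theorem 3.1(a) uses $j=1$. Part (b) counts the frequencies that survive until time $k$.

**The bound for every batch size.** By (2.3), progress over a window of length $W$ is governed by the sampled loss
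$$D=\sum_{k<W}\alpha_k\mathcal L_{B_k}(w_k).\tag{4.2}$$
The sampled loss can be much smaller than the full loss, because $w_k$ is correlated with the sampler. We remove this correlation for one datapoint at a time.

Let $w_k^i$ be the trajectory from the same $w_0$ obtained by applying (1.1) and (3.2) to the batches $B_k\setminus\{i\}$. For fixed $w_0$ and $\zeta_0$, it is independent of the $i$th chain.

**Lemma 4.2.** Let Assumptions 2.1 and 2.2 hold, let $\tau\le Nm$, and use (3.2). Put $\alpha=\min\{1,N/\tau\}/(2L)$ and $\beta=\alpha/n$. If $W=bR$ for a positive integer $R$ and $e^{\alpha\eta W}\le2$, then
$$\sum_{i=1}^N\max_{k\le W}\|w_k-w_k^i\|^2\le32L\beta RD .$$

Lemma 2.3 allows $R=\mathcal O(\nu)$. The comparison then needs $L\beta\nu=\mathcal O(1)$, which is the condition $\alpha L=\mathcal O(N/\tau)$.

**The additive bound.** After a pause, the sampler is almost independent of the iterate. From such a start, a single run reduces the error by a constant factor.

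**Lemma 4.3.** Take the model, $\alpha$ and $W$ of Theorem 3.3. If $w_0$ is deterministic, the sampler is stationary, and $\alpha_k=\alpha$ for $k<W$, then $\mathbb Ed_W^2\le\frac{19}{20}d_0^2$.

The proof tests SGD against the deterministic gradient descent trajectory. The Poisson equation for one datapoint is solved by its expected waiting time, which is at most $m$ however slowly the chain mixes. Independence across datapoints supplies a further factor $N^{-1/2}$.

## 5. Applications

### 5.1. Choosing the Separation

Fix $N$ and the mean batch size $n$, and hence $m$. The separation can be any integer $2\le b\le m$. If $t=m-b$, then $s^2=t(t+1)$. By Corollary 3.4(a), the worst-case slowdown is
$$\Theta\left(1+\min\Big\{m,\frac{m^2}{n\,t(t+1)}\Big\}\right).$$
Every $b\le m(1-n^{-1/2})$ therefore retains the Poisson rate up to a constant. As $t\ge1$ decreases below $m/\sqrt n$, the cost grows like $t^{-2}$, up to a maximum of order $m$.

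For $\rho=1/2$, the slowdown is $\Theta(1+\min\{b,b^3/N\})$. It is bounded for $b\le N^{1/3}$, and of order $b$ for $b\ge N^{1/2}$.

### 5.2. Limits on $1/k$ Guarantees

Suppose that an admissible rule satisfies $\mathbb E\mathcal L(w_k)\le K\mathcal L(w_0)/k$ for all $k\ge1$, all initial states, and all problems obeying Assumption 2.1, where $L\ge2\mu$. Theorem 3.1(a) forces
$$K\ge\tfrac19\big\lfloor10^{-6}(\kappa+\min\{\kappa m,\tau\})\big\rfloor .$$
For example, take $\rho=1/2$, $N=m^2$ and $L=2\mu$. As $N\to\infty$, we need $K=\Omega(N^{3/2})$, which is $\Omega(t_{\rm mix}/\log N)$. Poisson subsampling has time scale $\mathcal O(N)$ on linear problems with these parameters.

Theorem 3.1 remains true if the updates receive centered additive noise that is independent of the sampler, labels and stepsizes. Indeed, averaging the linear recursion over that noise recovers (1.1), and both $\mathcal L$ and $d^2$ are convex for (3.1). As in [1], gradient clipping is not modeled.

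## 6. Conclusion

Minimum separation makes participation more regular, but it also preserves the visiting order for a time $\tau$. For least squares, the resulting worst-case slowdown of SGD is $\Theta(1+\min\{m,\tau/N\})$. For large batches, the complexity is $\kappa+\min\{\kappa m,\tau\}$ up to a logarithm.

Three questions remain open. We do not have matching bounds at every value of $L/\mu$ when $n<\sqrt N$. The lower bound applies to the whole model class of [1, Section 5.2], but our upper bounds do not cover its strongly nonconvex members. Finally, Theorem 3.1 does not show that the time to reach accuracy $\varepsilon$ must carry the further factor $\log(1/\varepsilon)$ present in the upper bounds.

## Appendix A. Proofs Required for Theorem 3.1

### A.1. Three Estimates on the Weights

Let the sampler be stationary and let $1\le j\le m/2$ be an integer. Put $\omega=2\pi j/m$ and $\psi=\mathbb E\chi_j(G)$. Then
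$$|1-\psi|\le\frac{20j^2}\nu,\qquad|\mathbb E\chi_j(T_k(i))|\le\frac{5j}\nu,\tag{A.1}$$
$$\mathbb E|\chi_j(T_k(i))-v_k^j(i)|^2=1-\mathbb E|v_k^j(i)|^2\le\frac{40j^2}\nu.\tag{A.2}$$

For the first estimate, $\chi_j(m)=1$, so Taylor expansion of $\chi_j(G-m)$ gives $|1-\psi|\le\omega^2s^2/2$.

For the second, the stationary waiting time satisfies $\mathbb P(T_k(i)-k=t)=\mathbb P(G>t)/m$ for $t\ge0$. Summing a geometric series gives
$$|\mathbb E\chi_j(T_k(i))|=\frac{|1-\psi|}{m|1-\chi_j(1)|},$$
and the denominator is at least $4j$.

For (A.2), $\chi_j$ is $\omega$-Lipschitz and $\operatorname{Var}(T_k(i)\mid\mathcal F_k)\le s^2$.

### A.2. Proof of Lemma 4.1

Omit the index $j$. Both properties following (4.1) hold for complex initial values. Define
$$Y_k=\sum_iv_k(i)r_k(i)+\epsilon\chi(k)h_k .$$
Since $v_k(i)=\chi(k)$ on $B_k$, the conservation property gives
$$Y_k=\sum_iv_k(i)r_{k+1}(i)+\epsilon\chi(k)h_{k+1}.$$
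If $i\notin B_k$, then $T_{k+1}(i)=T_k(i)$. If $i\in B_k$, then $T_{k+1}(i)-k$ is a fresh copy of $G$. Therefore
$$\mathbb E[v_{k+1}(i)\mid\mathcal F_k]=v_k(i)+\mathbf 1(i\in B_k)\chi(k)(\psi-1).$$
The variables $r_{k+1}(i)$ and $h_{k+1}$ are $\mathcal F_k$-measurable and have modulus at most one. Hence
$$|\mathbb EY_{k+1}-\mathbb EY_k|\le\frac Nm|1-\psi|+\epsilon\omega\le N\Big(\frac{20j^2}\tau+\frac{13j}{\kappa m}\Big).\tag{A.3}$$

Next,
$$Y_k-\sum_iv_k(i)\tilde r_k(i)=\epsilon\chi(k)h_k+\bar r_k\sum_iv_k(i).$$
The $v_k(i)$ are independent over $i$ and have modulus at most one. By (A.1), the right side has expected modulus at most $1+5jN/\nu+\sqrt N$. Sum (A.3) over time and use $Y_0=\sum_iv_0(i)y_i$. ∎

### A.3. Proof of Theorem 3.1

At a solution, all $r(i)$ are equal. Together with (2.1), this gives
$$2N\mathcal L(w_k)\ge\mu d_k^2\ge\|\tilde r_k\|^2.$$
It suffices to bound $\mathbb E\|\tilde r_k\|^2$ from below.

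**Proof of (a).** Put $M=\min\{\kappa m,\tau\}$.

Suppose first that $M<10^4\kappa$, and take $y_i=(-1)^i$. Then $\|\tilde r_0\|^2\ge8N/9$. By (4.1), $\|r_{k+1}-r_k\|_1\le2\alpha_k\mu\le4N/\kappa$. Every $k$ in the stated range is at most $\kappa/32$, so
$$\|r_k-r_0\|^2\le2\|r_k-r_0\|_1\le N/4 .$$
Thus $\|\tilde r_k\|\ge(\sqrt{8/9}-1/2)\sqrt N\ge\sqrt N/3$.

Suppose now that $M\ge10^4\kappa$. Then $N\ge m\ge10^4$ and $\nu\ge\tau/\kappa\ge10^4$. Let $y_i$ be the sign of $\operatorname{Re}v_0^1(i)$, with ties broken arbitrarily. By (A.2) with $j=1$ and (A.1) with $j=2$,
$$\mathbb E|\operatorname{Re}v_0^1(i)|\ge\mathbb E\cos^2\Big(\frac{2\pi T_0(i)}m\Big)-\sqrt{\frac{40}\nu}\ge\frac12-\frac5\nu-\sqrt{\frac{40}\nu}\ge0.43 .$$
Every $k$ in the stated range is at most $M/500$, so the error in Lemma 4.1 with $j=1$ is at most $0.09$. Hence
$$\operatorname{Re}\mathbb E\sum_iv_k^1(i)\tilde r_k(i)\ge N/3 .$$
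Since $\|v_k^1\|^2\le N$, Cauchy–Schwarz gives $\mathbb E\|\tilde r_k\|^2\ge N/9$.

**Proof of (b).** Let $J$ be the integer part in the statement, and assume $J\ge1$. Since $k\ge\kappa\ge m$, we have
$$J\le m/100,\qquad N\ge100,\qquad J^2\le10^{-4}\nu .$$
The stepsizes do not use the labels. Thus $\tilde r_k=\Phi y$ for a real random matrix $\Phi$ independent of $y$, and $\mathbb E\|\tilde r_k\|^2=\mathbb E\|\Phi\|_F^2$.

For $1\le j\le J$, apply Lemma 4.1 with the same stepsizes and the initial vector $\overline{v_0^j}$. The error is at most $0.34$, and $\mathbb E|v_0^j(i)|^2\ge0.99$ by (A.2). Hence
$$\operatorname{Re}\mathbb E\big[(v_k^j)^\top\Phi\,\overline{v_0^j}\big]\ge N/2 .$$
Define $S_{il}=\sum_{j\le J}v_k^j(i)\overline{v_0^j(l)}$. Summing over $j$ and applying Cauchy–Schwarz gives
$$(JN/2)^2\le\mathbb E\|\Phi\|_F^2\;\mathbb E\|S\|_F^2.\tag{A.4}$$

Each diagonal entry of $S$ has modulus at most $J$. For fixed coefficients with $|u_j|\le1$, Jensen's inequality and (A.1) give
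$$\mathbb E\Big|\sum_{j\le J}u_jv_0^j(l)\Big|^2\le\mathbb E\Big|\sum_{j\le J}u_j\chi_j(T_0(l))\Big|^2\le J+\frac{5J^3}\nu\le2J .$$
For $i\ne l$, conditioning on the $i$th chain therefore gives $\mathbb E|S_{il}|^2\le2J$. It follows that
$$\mathbb E\|S\|_F^2\le NJ^2+2N^2J\le3N^2J .$$
Now (A.4) yields $\mathbb E\|\Phi\|_F^2\ge J/12$. ∎

## Appendix B. Proofs Required for Theorem 3.2

### B.1. Proof of Lemma 4.2

In a batch of size $p$, each gradient has weight $\beta_p=\alpha/\max\{p,n\}\le\beta$. The sequence $\beta_p$ is nonincreasing and $p\beta_p$ is nondecreasing. Hence
$$0\le(p-1)(\beta_{p-1}-\beta_p)\le\beta_p .$$

Let $e_k^i$ be the difference between the update maps for $B_k$ and $B_k\setminus\{i\}$, both evaluated at $w_k$. It vanishes unless $i\in B_k$. In that case, with $p=n_k$,
$$\|e_k^i\|\le\beta_p\Big(\|\nabla\ell_i(w_k)\|+\frac1{p-1}\sum_{l\in B_k\setminus\{i\}}\|\nabla\ell_l(w_k)\|\Big),$$
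where the second term is absent if $p=1$. Squaring, summing over $i$, and using (2.2) gives
$$\sum_i\|e_k^i\|^2\le4\beta_p^2\sum_{i\in B_k}\|\nabla\ell_i(w_k)\|^2\le8L\beta\,\alpha_k\mathcal L_{B_k}(w_k).$$

Every update map is $(1+\alpha\eta)$-Lipschitz. Indeed, it is Lipschitz, and almost everywhere its Jacobian is symmetric with spectrum in $[0,1+\alpha\eta]$. Consequently
$$\max_{k\le W}\|w_k-w_k^i\|\le2\sum_{k<W}\|e_k^i\| .$$
By minimum separation, this sum has at most $R$ nonzero terms. Apply Cauchy–Schwarz and sum over $i$. ∎

### B.2. Proof of Theorem 3.2

Fix $w_0$ and $\zeta_0$. In each case of (3.2), we will choose deterministic $W$ and $\Lambda$ such that
$$\sum_{k<W}\alpha_k\le\Lambda,\qquad\theta:=\frac{\mu\Lambda}N\le C,\qquad\frac\theta W\ge\frac1{2\kappa\Pi}.\tag{B.1}$$
Put $\gamma=e^{\eta\Lambda}=e^{\theta\eta N/\mu}$. The hypothesis on $\eta$ lets us assume $\gamma\le2$. With $D$ as in (4.2), inequality (2.3) gives
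$$d_l^2\le\gamma d_k^2\quad(k\le l\le W),\qquad d_W^2\le\gamma d_0^2-D.\tag{B.2}$$
We will show that, for an absolute constant $c_1>0$,
$$\mathbb ED\ge c_1\theta\Big(\gamma^{-1}\mathbb Ed_W^2-\tfrac14d_0^2\Big).\tag{B.3}$$

**The case $\tau\le Nm$.** Take $\alpha$ and $\beta$ from Lemma 4.2, and set
$$R=2\lceil C_0\nu\rceil,\qquad W=bR,\qquad\Lambda=\alpha W .$$
Then $\theta\le L\beta R\le R/(2\nu)\le C$, and (B.1) holds.

Let $I=\{W/2,\ldots,W-1\}$ and $\Delta_i=\max_{k\le W}\|w_k-w_k^i\|$. Define the events
$$A_k=\{n_k\le12n\}\subseteq A_k^i=\{|B_k\setminus\{i\}|\le12n\},$$
and put
$$Q=\sum_{k\in I}\sum_i\mathbb E\big[\mathbf 1(A_k^i)\ell_i(w_k^i)\big].$$
The variable in brackets is independent of $\{i\in B_k\}$. On $A_k^i$ we have $n_k\le13n$, so $\beta_{n_k}\ge\beta/13$. Lemma 2.3(a), (2.2) and Lemma 4.2 give
$$\frac{c_0}mQ\le\mathbb E\sum_{k\in I}\sum_{i\in B_k}\mathbf 1(A_k^i)\big(2\ell_i(w_k)+L\Delta_i^2\big)\le\Big(\frac{26}\beta+32L^2\beta R^2\Big)\mathbb ED\le\frac C\beta\mathbb ED .$$
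Now use (2.2) in the opposite direction. Since $W\le mR$,
$$N\sum_{k\in I}\mathbb E[\mathbf 1(A_k)\mathcal L(w_k)]\le2Q+32mL^2\beta R^2\,\mathbb ED\le\frac{Cm}\beta\mathbb ED=\frac{CN}\alpha\mathbb ED.\tag{B.4}$$
By (2.1) and (B.2),
$$\mathbb E[\mathbf 1(A_k)\mathcal L(w_k)]\ge\frac\mu{2N}\Big(\gamma^{-1}\mathbb Ed_W^2-\mathbb P(A_k^c)d_0^2\Big).$$
Lemma 2.3(b) and Markov's inequality give $\sum_{k\in I}\mathbb P(A_k^c)\le|I|/4$. Substituting into (B.4) proves (B.3).

**The case $\tau>Nm$.** Here the usual incremental-gradient comparison suffices. We have $s^2<m$. Since $s^2=(m-b)(m-b+1)$, this implies $m<2b$.

Take $W=4b$. Each datapoint is used at most four times before $W$, so (B.1) holds with $\Lambda=2/L$ and $\theta=2/\kappa$. Since $\mathbb ET_0(i)\le m$, each datapoint is used at least once with probability at least $1/2$.

Cauchy–Schwarz and (2.2) give $\|w_k-w_0\|^2\le2L\Lambda D=4D$ for $k\le W$. Apply (2.2) at the first use of each datapoint to obtain
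$$\frac1{2LN}\sum_{i:\,T_0(i)<W}\ell_i(w_0)\le2D+2D .$$
Thus $\mathbb ED\ge\mathcal L(w_0)/(16L)\ge\theta d_0^2/64$. Together with (B.2), this implies (B.3).

**Conclusion.** Since $D\ge0$, we may decrease $c_1$ so that $x:=c_1\theta\le1$. Choose the constant in $\eta\le c\mu/N$ small enough that $\gamma\le1+x/8$. Then (B.2) and (B.3) give
$$(1+x/2)\,\mathbb Ed_W^2\le(1+3x/8)\,d_0^2,$$
and hence $\mathbb Ed_W^2\le e^{-x/12}d_0^2$.

This holds for every initial pair, and $(w_k,\zeta_k)$ is a time-homogeneous Markov chain. Therefore $X_q=e^{qx/12}d_{qW}^2$ is a nonnegative supermartingale. We have $\mathbb EX_q\le d_0^2$. By the maximal inequality for nonnegative supermartingales, $\sup_qX_q\le d_0^2/\delta$ with probability at least $1-\delta$.

For $qW\le k<(q+1)W$, we have $d_k^2\le2d_{qW}^2$. Now (B.1) gives (3.3), and (2.1) gives (3.4). ∎

## Appendix C. Proofs Required for Theorem 3.3

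### C.1. Proof of Lemma 4.3

Let $w^\star$ be the solution nearest to $w_0$, and put $x_k=w_k-w^\star$. These vectors lie in the span of the $a_i$, so $d_k=\|x_k\|$. By homogeneity, assume $\|x_0\|=1$. Define
$$H=\frac1N\sum_ia_ia_i^\top,\qquad H_k=\frac1{n_k}\sum_{i\in B_k}a_ia_i^\top,\qquad\widehat H_k=\frac{n_k}nH_k,$$
with $H_k=0$ for an empty batch. Since $\|a_i\|^2\le L$, both $H$ and $H_k$ are at most $LI$. On the span of the $a_i$, $H$ is at least $(\mu/N)I$.

We have $x_{k+1}=(I-\alpha H_k)x_k$. Hence $\|x_k\|\le1$ and
$$\mathbb E\|x_W\|^2\le1-\mathcal D,\qquad\text{where }\mathcal D=\alpha\sum_{k<W}\mathbb E[x_k^\top H_kx_k].$$
We must show that $\mathcal D\ge1/20$.

By symmetry and independence,
$$\mathbb E[\mathbf 1(i\in B_k)/n_k]\le1/N,\qquad\mathbb E[\mathbf 1(i\in B_k)n_k]\le2n/m,$$
where $0/0=0$. Consequently
$$\mathbb EH_k\preceq H,\qquad\mathbb E[(n_k/n)^2H_k]\preceq2H.\tag{C.1}$$

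**The Poisson equation.** Let $U_k(i)=\mathbb E[T_k(i)-k\mid\mathcal F_k]\in[0,m]$. Considering separately $i\in B_k$ and $i\notin B_k$ gives
$$\mathbb E[U_{k+1}(i)\mid\mathcal F_k]-U_k(i)=m\mathbf 1(i\in B_k)-1 .$$
Thus the centered matrix $V_k=\frac1N\sum_i(U_k(i)-\mathbb EU_k(i))a_ia_i^\top$ satisfies
$$\mathbb E[V_{k+1}\mid\mathcal F_k]-V_k=\widehat H_k-H.\tag{C.2}$$
The $U_k(i)$ are independent over $i$, with variance at most $m^2/4$. For every deterministic $z$, the choice of $\alpha$ gives
$$\alpha^2\mathbb E\|V_kz\|^2\le\frac{\alpha^2m^2L}{4N}z^\top Hz\le\frac{z^\top Hz}{256L}.\tag{C.3}$$

**The test trajectory.** Put $z_k=(I-\alpha H)^kx_0$. Diagonalizing $H$ shows that
$$\|z_W\|\le e^{-2},\qquad\alpha\sum_{k\ge0}z_k^\top Hz_k\le1.\tag{C.4}$$
It also gives $\|H^{3/2}z_k\|\le\min\{L^{3/2},(\alpha k)^{-3/2}\}$, and hence
$$\alpha\sum_{k\ge0}\|H^{3/2}z_k\|\le\alpha L^{3/2}+\int_0^\infty\min\{L^{3/2},t^{-3/2}\}\,dt\le4\sqrt L.\tag{C.5}$$

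Set $F_k=\mathbb E\langle(I-\alpha V_k)z_k,x_k\rangle$. Then $F_0=1$. By (C.3) and (C.4), $|F_W|\le\frac{17}{16}e^{-2}<0.15$.

The two recursions give
$$\langle z_k,x_k\rangle-\langle z_{k+1},x_{k+1}\rangle=\alpha\langle Hz_k,x_k\rangle+\alpha\langle z_{k+1},H_kx_k\rangle .$$
Substitute for $H$ in the first term using (C.2). In the resulting term containing $V_{k+1}$, use $z_k=z_{k+1}+\alpha Hz_k$ and $x_k=x_{k+1}+\alpha H_kx_k$. This yields
$$\begin{aligned}F_k-F_{k+1}={}&\alpha\,\mathbb E\langle z_{k+1},H_kx_k\rangle+\alpha\,\mathbb E\langle\widehat H_kz_k,x_k\rangle\\&-\alpha^2\,\mathbb E\langle V_{k+1}z_{k+1},H_kx_k\rangle-\alpha^2\,\mathbb E\langle V_{k+1}Hz_k,x_k\rangle .\end{aligned}$$
Sum over $k<W$, and bound the absolute values of the four sums by Cauchy–Schwarz.

- By (C.1) and (C.4), the first is at most $\sqrt{\mathcal D}$ and the second is at most $\sqrt{2\mathcal D}$.
- By (C.3), (C.4) and $\|H_kx_k\|^2\le Lx_k^\top H_kx_k$, the third is at most $\sqrt{\mathcal D}/16$.
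- By (C.3), (C.5) and $\|x_k\|\le1$, the fourth is at most $1/4$.

Thus $0.85\le2.5\sqrt{\mathcal D}+0.25$, which gives $\mathcal D>1/20$. ∎

### C.2. Proof of Theorem 3.3

Condition on the history at the start of a cycle. The pause leaves the iterate fixed and brings the sampler within total variation distance $1/64$ of stationarity. The distance $d_k$ never increases. By Lemma 4.3, the cycle therefore multiplies its conditional mean square by at most
$$\frac{19}{20}+\frac1{64}<\frac{39}{40}.$$
A cycle has length $6t_{\rm mix}+W\le C\big(t_{\rm mix}+\kappa(1+m/\sqrt N)\big)$. The supermartingale argument at the end of Appendix B gives (3.3) and (3.4). ∎

## Appendix D. Proof of Lemma 2.3

**Parts (a) and (b) when $(b-1)\rho\le1/2$.** For $k\ge1$,
$$\mathbb P(i\in B_k)=\rho\,\mathbb P(\zeta_{k-1}(i)=0)\le\rho\le\frac3{2m}.$$
This proves (b). For $k\ge b$, the event $\zeta_{k-1}(i)\ne0$ requires a selection at one of the times $k-b+1,\ldots,k-1$. Its probability is at most $1/2$. Hence $\mathbb P(i\in B_k)\ge\rho/2\ge1/(2m)$, which proves (a).

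**Parts (a) and (b) when $(b-1)\rho>1/2$.** Now $m<3b$, so (b) follows from minimum separation.

For (a), let $S_q$ be a sum of $q$ independent copies of $G$, and put $\sigma_q=s\sqrt q$. The Berry–Esseen theorem [18, Section XVI.5] states that the distribution function of $(S_q-qm)/\sigma_q$ is uniformly within
$$\frac{3\,\mathbb E|G-m|^3}{s^3\sqrt q}$$
of the standard normal distribution function. The geometric law has fourth central moment $9s^4+s^2$. Cauchy–Schwarz therefore gives $\mathbb E|G-m|^3\le4s^2m$, and the error is at most $12m/\sigma_q$.

Suppose $\sigma_q\ge1200m$. Each of the intervals
$$(qm-2\sigma_q,\;qm-\sigma_q]\qquad\text{and}\qquad(qm+\sigma_q,\;qm+2\sigma_q]$$
then has probability at least $1/10$ and contains at most $2\sigma_q$ integers. The law of $S_q$ is a shifted negative binomial, so it is unimodal. Hence
$$\mathbb P(S_q=t)\ge\frac1{20\sigma_q}\qquad\text{for every integer }t\text{ with }|t-qm|\le\sigma_q.\tag{D.1}$$

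Fix an integer $t\ge10^7\tau$ and put $\sigma=s\sqrt{t/m}$. Then $3000m\le\sigma\le t$. At least $\sigma/(2m)$ integers $q$ satisfy $|qm-t|\le\sigma/2$, and each of them has $\sigma/2\le\sigma_q\le2\sigma$. By (D.1),
$$\sum_q\mathbb P(S_q=t)\ge\frac1{80m}.$$
From any initial state, the first selection occurs by time $2m$ with probability at least $1/2$. Thus $\mathbb P(i\in B_k)\ge1/(160m)$ for $k\ge10^7\tau+2m$. Since $\tau<3b\nu$, part (a) holds with $c_0=1/160$ and $C_0=4\cdot10^7$.

**Part (c).** Let $t_0=\lceil(C_0+1)b\nu\rceil$. For $1\le l\le b-1$, part (a) gives
$$\mathbb P(\zeta_{t_0}(i)=l)=\mathbb P(i\in B_{t_0-b+1+l})\ge\frac{c_0}m,\qquad\mathbb P(\zeta_{t_0}(i)=0)=\frac{\mathbb P(i\in B_{t_0+1})}\rho\ge\frac{c_0}{\rho m}.$$
The $t_0$-step kernel of one datapoint therefore dominates $c_0$ times its stationary law. After $qt_0$ steps, the product chain is within $N(1-c_0)^q$ of stationarity. It follows that
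$$t_{\rm mix}\le t_0\lceil c_0^{-1}\log(2N)\rceil\le C\tau\log N.\qquad∎$$
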